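\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}

\begin{document}
\title{Ensemble greedy interpolators:\\ Leaving out one observation is enough}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bagging was invented for unstable procedures, with forward stepwise regression as a leading example. Its exact theory concerns least squares and other convex learners, and for least squares the jackknife ensemble gains nothing. We prove that forward stepwise regression behaves in the opposite way.

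With polynomially many Gaussian features and a detectable sparse signal, the stepwise error is asymptotically orthogonal to every vector that can be computed without one given observation. Two fits whose training sets differ in a single point are thus as far apart as fits from independent data sets. One stepwise interpolator has limiting risk $\sigma^2$. The average of $B$ of them, fitted on any $B$ distinct subsamples of proportional size, has limiting risk $\sigma^2/B$. In particular, the jackknife ensemble is consistent although none of its members is.

In the proportional regime we allow arbitrary correlations among the relevant features, provided a positive fraction of the features is independent noise. There, one observation moves the fit by a constant amount at every proportional model size below saturation, and jackknife bagging lowers the risk by a constant.
\end{abstract}

\noindent{\bf Keywords}: Bagging, chaos, forward stepwise regression, instability, interpolators, jackknife.

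\section{Introduction}

Ensembles of overfitted greedy learners predict very well, and two explanations have long been offered. Breiman (1996a,b) argued that model search is unstable: a slight change of the data gives a very different fit, and averaging over such changes removes much of the error. Forward selection of variables was his example in linear regression. Wyner et al.\ (2017) argued that random forests succeed because they average interpolators whose errors cancel. Both arguments rest on heuristics and experiments.

Wu and Sun (2023) asked what ensembling does for an interpolator, and answered the question for minimum-norm least squares. For isotropic features, bagging acts as a ridge penalty determined by the fraction $\theta$ of observations in each resample. The effect disappears at $\theta=1$, so the jackknife ensemble has the same limiting risk as a single fit. They left open more general learners, and learners that choose their features adaptively.

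We study Breiman's example. The data are $n$ independent copies of
\[
y=x^\top\beta+\varepsilon,\qquad x\sim\mathcal N(0,\Sigma)\ \text{in }\RR^d,\qquad \varepsilon\sim\mathcal N(0,\sigma^2),
\]
where $x$ and $\varepsilon$ are independent and $\sigma>0$ is fixed. The base learner is forward stepwise regression, which interpolates after $n$ steps. Our question is the following.
\begin{quote}
\it How much resampling does an ensemble of greedy interpolators need, and how much does it gain?
\end{quote}
We show that one observation is enough, and that in high dimensions the gain is that of independent training sets.

\begin{enumerate}
\item First, we prove Breiman's instability claim in a sharp form. When $d$ is polynomially larger than $n$, the stepwise error is asymptotically orthogonal to anything computed from $n-1$ of the observations (Theorem~\ref{thm:one}).

\item Second, we obtain the exact limiting risk of bagged stepwise regression along the whole path after the signal has entered (Theorem~\ref{thm:bag}). For interpolators it is $\sigma^2/B$, whatever the overlap between the subsamples. This is a gain that persists at $\theta=1$, where the ridge effect is absent.

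\item Third, we show that the instability is also present when $d\asymp n$, including $d<n$, with no condition on individual coefficients (Theorem~\ref{thm:prop}). Every ensemble on distinct subsamples then beats its average member by a constant.

\item Lastly, we identify the mechanism. Suppose two runs disagree on $M$ variables. Up to lower-order factors, their residuals then form an angle $\sqrt{M/n}$, and this angle changes $\sqrt{Mn}$ later selections. One observation creates an angle $n^{-1/2}$. The number of disagreements therefore grows like $n^{1/2},n^{3/4},n^{7/8},\dots$, and becomes macroscopic after $O(\log\log n)$ rounds.
\end{enumerate}

\subsection*{Related work}

\paragraph{Exact risks of bagging}
Besides Wu and Sun (2023), exact risks are known for ensembles of least squares and ridge estimators (LeJeune et al., 2020; Patil et al., 2023), and of convex regularized M-estimators (Koriyama et al., 2024). The gains found there come from resamples that differ in a positive fraction of the observations or features.

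\paragraph{Instability and greedy search}
Breiman (1996b) examined averaging over leave-one-out and larger perturbations numerically. B\"uhlmann and Yu (2002) proved that bagging smooths hard thresholding, which covers subset selection under an orthogonal design. Mentch and Zhou (2020) introduced ensembles of randomized forward selection. Chen et al.\ (2025) analyzed their risk under orthogonality and pointed to correlated designs as an open direction. In an orthogonal design one selection does not affect the ranking of the other variables, so the cascade above cannot occur. Soloff et al.\ (2024) and Ma and Sun (2026) give model-free upper bounds on the instability of bagged learners. We give lower bounds for the base learner, in the spirit of noise sensitivity (Benjamini et al., 1999) and disorder chaos (Chatterjee, 2014).

\paragraph{Sparse interpolators}
Muthukumar et al.\ (2020) and Chatterji and Long (2022) proved lower bounds on the risk of sparse interpolators. The latter stress the benefit of spreading the noise over many features. Wang et al.\ (2022) showed that basis pursuit has risk about $\sigma^2/\log(d/n)$. Support recovery by greedy methods was studied by Tropp and Gilbert (2007) and Fletcher and Rangan (2012). We borrow the restricted-run argument from the former and the Brownian description of residual correlations from the latter.

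\subsection*{Paper overview}
Section~2 defines the estimators and lists the assumptions. Section~3 treats isotropic features in high dimensions, and Section~4 treats correlated features in the proportional regime. Section~5 concludes. The appendix contains the proofs.

\paragraph{Notation}
Positive constants $c,C$ may change between lines. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\|u\|_\Sigma^2=u^\top\Sigma u$, and $A^+$ for the pseudoinverse. The response vector is $Y$. The $j$th column of the design is $X_j$, and $X_J$ collects the columns in $J$. The standard normal tail is $\bar\Phi$.

\section{Bagged greedy interpolators}

\subsection{The estimators}
Forward stepwise regression starts from $S_0=\emptyset$. It forms $S_{k+1}$ by adding to $S_k$ the variable that most reduces the residual sum of squares, with ties broken by index. Let $\hat\beta_k\in\RR^d$ be the least squares fit on $S_k$. If $d\ge n$, then $\hat\beta_n$ interpolates.

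For $I\subset\{1,\dots,n\}$, let $\hat\beta_k(I)$ be the same estimator computed from the observations in $I$. Given subsamples $I_1,\dots,I_B$ and model sizes $k_1,\dots,k_B$, the bagged estimator is
\[
\hat\beta^B=\frac1B\sum_{\nu=1}^B\hat\beta^{(\nu)},\qquad \hat\beta^{(\nu)}=\hat\beta_{k_\nu}(I_\nu).
\]

\subsection{Risk and diversity}
The out-of-sample prediction risk of $b\in\RR^d$ is $R(b)=\|b-\beta\|_\Sigma^2$. Expanding squares gives
\begin{equation}\label{eq:div}
R(\hat\beta^B)=\frac1B\sum_\nu R(\hat\beta^{(\nu)})-\frac1{2B^2}\sum_{\nu\ne\nu'}\|\hat\beta^{(\nu)}-\hat\beta^{(\nu')}\|_\Sigma^2 .
\end{equation}
The gain from bagging is thus determined by the distances between members.

We say that a random vector $g$ \emph{omits observation 1} if it is a function of the other observations and of randomness independent of the data. It may depend on $\beta$, $\Sigma$ and $\sigma$.

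\subsection{Standing assumptions}
Fix $\eta\in(0,1)$. All limits are taken as $n\to\infty$.

\begin{assumption}[Subsamples]\label{as:sub}
The sets $I_1,\dots,I_B$ are distinct, $|I_\nu|\ge\eta n$ and $B\le n^{1/\eta}$. The sets and model sizes are chosen independently of the data.
\end{assumption}

\begin{example}[Jackknife]
Take $I_\nu=\{1,\dots,n\}\setminus\{\nu\}$ for $\nu\le B\le n$.
\end{example}

\begin{example}[Bootstrap]
The Bernoulli bootstrap with success probability $\theta\in(\eta,1)$ satisfies Assumption~\ref{as:sub} with probability tending to one. So does the classical bootstrap with duplicates removed, when $\eta<1-1/e$.
\end{example}

\begin{assumption}[High-dimensional regime]\label{as:high}
We have $\Sigma=I$ and $n^{1+\eta}\le d\le n^{1/\eta}$. The support $T$ of $\beta$ has size $s=o(n/\log n)$. Either $T=\emptyset$, or $\beta_{\min}=\min_{j\in T}|\beta_j|$ satisfies $n\beta_{\min}^2/\log n\to\infty$.
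\end{assumption}

\begin{assumption}[Proportional regime]\label{as:prop}
We have $d\le n/\eta$ and $\Sigma=\mathrm{diag}(\Sigma_1,I_p)$, where $p\ge\eta n$ and $\Sigma_1$ is any positive definite matrix. The last $p$ coordinates of $\beta$ vanish, and $\|\beta\|_\Sigma\le\sigma/\eta$.
\end{assumption}

The \emph{null} features are those outside $T$ under Assumption~\ref{as:high}, and the last $p$ under Assumption~\ref{as:prop}. In both cases $p$ denotes their number.

\section{Isotropic features}

Throughout this section, $L=\log(d/n)$.

\subsection{One observation randomizes the error}

\begin{theorem}[Chaos under isotropic features]\label{thm:one}
Suppose Assumption~\ref{as:high} holds, and let $s\le k\le n$.
\begin{enumerate}
\item[(i)] $R(\hat\beta_k)=\sigma^2(1-e^{-2kL/n})+o_P(1)$.
\item[(ii)] For every $g$ that omits observation 1 and has $\|g\|\le1$,
\[
\ip{\hat\beta_k-\beta}{g}\to0\quad\text{in probability, uniformly in $k$ and $g$.}
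\]
\item[(iii)] Let $S_k'$ be the set selected after observation 1 is replaced by an independent copy. If $k=O(n/L)$, then $|S_k\cap S_k'|=o_P(n/L)$.
\end{enumerate}
\end{theorem}

Part (i) sets the scale: the noise is absorbed over about $n/L$ steps. Parts (ii) and (iii) are the main content. The other $n-1$ observations do not reveal the direction of the error, even to someone who knows $\beta$ and has unlimited computing power. For example, the interpolators fitted with and without observation 1 have squared distance $2\sigma^2+o_P(1)$. Interpolators from independent data sets have the same squared distance.

\subsection{Bagging divides the risk by the ensemble size}

\begin{theorem}[Bagging under isotropic features]\label{thm:bag}
Suppose Assumptions~\ref{as:sub} and~\ref{as:high} hold, and let $s\le k_\nu\le|I_\nu|$. Then
\[
R(\hat\beta^B)=\frac{\sigma^2}{B^2}\sum_{\nu=1}^B\bigl(1-e^{-2k_\nu L/|I_\nu|}\bigr)+o_P(1).
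\]
In particular, if every member interpolates its subsample, then
\[
R(\hat\beta^B)=\frac{\sigma^2}{B}+o_P(1).
\]
\end{theorem}

For interpolators, neither the sizes nor the overlaps of the subsamples enter the limit. Identical subsamples give risk $\sigma^2$, while distinct ones give $\sigma^2/B$.

Take the jackknife with $B\to\infty$ slowly. The ensemble fits $n-B$ noisy responses exactly and is consistent, while every member has limiting risk $\sigma^2$. This is a provable instance of the self-averaging interpolation described by Wyner et al.\ (2017). Bagged minimum-norm estimators cannot do the same. They lie in the row space of the design, so their risk here is at least $(1-o_P(1))\|\beta\|^2$.

\section{Correlated features}

We now take $d\asymp n$. Call a model size $k$ \emph{proportional} for a sample of size $m$ if $\eta n\le k\le(1-\eta)\min(m,p)$.

\subsection{One observation moves the fit by a constant}

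\begin{theorem}[Chaos under correlated features]\label{thm:prop}
Suppose Assumption~\ref{as:prop} holds and $k$ is proportional for $n$. There is $c>0$, depending only on $\eta$, such that
\[
\PP\bigl(\|\hat\beta_k-g\|_\Sigma^2\ge c\sigma^2\bigr)\to1,
\]
uniformly over $k$ and over all $g$ that omit observation 1.
\end{theorem}

For comparison, deleting one observation changes ordinary least squares by $O_P(1/n)$ in squared $\Sigma$-norm when $d/n$ stays below a constant less than one.

\subsection{The jackknife lowers the risk by a constant}

\begin{corollary}\label{cor:prop}
Suppose Assumptions~\ref{as:sub} and~\ref{as:prop} hold, $B\ge2$, and each $k_\nu$ is proportional for $|I_\nu|$. There is $c>0$, depending only on $\eta$, such that with probability tending to one
\[
R(\hat\beta^B)\le\frac1B\sum_{\nu=1}^BR(\hat\beta^{(\nu)})-c\sigma^2 .
\]
\end{corollary}

Each member of a jackknife ensemble has the law of the stepwise fit from $n-1$ observations. One additional observation, used only to create distinct subsamples, therefore lowers the expected risk by an amount that does not vanish with $n$.

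\section{Conclusions and discussions}

\paragraph{Summary}
For minimum-norm interpolators, resampling regularizes, and its effect is governed by the fraction of data withheld. For forward stepwise regression, any resampling exposes variation that the greedy search itself creates, and averaging removes it. In high dimensions this variation accounts for the whole limiting risk.

\paragraph{Rates and constants}
Our error terms in Section~3 decay only logarithmically, and the constant in Section~4 is small and not explicit. We make no claim about moderate sample sizes. The exact jackknife gain in the proportional regime remains open.

\paragraph{Other models}
The proofs use independent Gaussian null features and multipliers in $\{0,1\}$. Section~3 also uses a minimum signal strength. It would be useful to relax these conditions, and to learn whether boosting with trees has a similar cascade.

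\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Benjamini, I., Kalai, G. and Schramm, O. (1999). Noise sensitivity of Boolean functions and applications to percolation. \emph{Publ. Math. IH\'ES} 90.

Breiman, L. (1996a). Bagging predictors. \emph{Mach. Learn.} 24.

Breiman, L. (1996b). Heuristics of instability and stabilization in model selection. \emph{Ann. Statist.} 24.

B\"uhlmann, P. and Yu, B. (2002). Analyzing bagging. \emph{Ann. Statist.} 30.

Campi, M. and Garatti, S. (2023). Compression, generalization and learning. \emph{JMLR} 24.

Chatterjee, S. (2014). \emph{Superconcentration and Related Topics}. Springer.

Chatterji, N. and Long, P. (2022). Foolish crowds support benign overfitting. \emph{JMLR} 23.

Chen, X., Klusowski, J., Tan, Y. S. and Yu, C. (2025). Understanding randomization in greedy model search. arXiv:2506.15643.

Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces} I.

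Fletcher, A. and Rangan, S. (2012). Orthogonal matching pursuit: A Brownian motion analysis. \emph{IEEE Trans. Signal Process.} 60.

G\"artner, B. and Welzl, E. (2001). A simple sampling lemma: Analysis and applications in geometric optimization. \emph{Discrete Comput. Geom.} 25.

Koriyama, T., Patil, P., Du, J.-H., Tan, K. and Bellec, P. (2024). Precise asymptotics of bagging regularized M-estimators. arXiv:2409.15252.

LeJeune, D., Javadi, H. and Baraniuk, R. (2020). The implicit regularization of ordinary least squares ensembles. \emph{AISTATS}.

Ma, Y. and Sun, Q. (2026). Feature bagging provides stability. arXiv:2607.26964.

Mentch, L. and Zhou, S. (2020). Randomization as regularization: A degrees of freedom explanation for random forest success. \emph{JMLR} 21.

Muthukumar, V., Vodrahalli, K., Subramanian, V. and Sahai, A. (2020). Harmless interpolation of noisy data in regression. \emph{IEEE J. Sel. Areas Inf. Theory} 1.

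Patil, P., Du, J.-H. and Kuchibhotla, A. (2023). Bagging in overparameterized learning: Risk characterization and risk monotonization. \emph{JMLR} 24.

Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. \emph{Far East J. Theor. Stat.} 48.

Soloff, J., Barber, R. and Willett, R. (2024). Bagging provides assumption-free stability. \emph{JMLR} 25.

Tropp, J. and Gilbert, A. (2007). Signal recovery from random measurements via orthogonal matching pursuit. \emph{IEEE Trans. Inf. Theory} 53.

Wang, G., Donhauser, K. and Yang, F. (2022). Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. \emph{AISTATS}.

Wu, M. and Sun, Q. (2023). Ensemble linear interpolators: The role of ensembling. arXiv:2309.03354.

Wyner, A., Olson, M., Bleich, J. and Mease, D. (2017). Explaining the success of AdaBoost and random forests as interpolating classifiers. \emph{JMLR} 18.
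\par}

\appendix
\renewcommand{\thesection}{S.\arabic{section}}
\numberwithin{equation}{section}
\section*{\LARGE Appendix}

By scaling we take $\sigma=1$. A statement holds \emph{with overwhelming probability} (w.o.p.) if, for each fixed $A$, it fails with probability $O(n^{-A})$. Its constants may depend on $A$. The standard inequalities (P1)--(P4) are stated in Section~\ref{sec:prelim}.

\section{Basics}

\subsection{Two coupled runs}
Add an independent observation with index $0$, so that $Y$, the noise $\varepsilon$ and the columns $X_j$ lie in $\RR^{n+1}$. Let $\gamma$ be the standard Gaussian measure on this space, and let $e_0,e_1$ be the first two coordinate vectors. For $a\in\{0,1\}$, \emph{run $a$} is forward stepwise regression on the $n$ observations other than $a$. An \emph{ordering} $(a,b)$ is $(0,1)$ or $(1,0)$. We drop the superscript naming the run when a statement applies to each.

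Let $P^a_l$ project onto the orthogonal complement of $e_a$ and of the columns in the model after $l$ steps, and let $N_l$ be its rank. Put
\[
r_l=P_lY,\qquad v_l=\frac{r_l}{\|r_l\|},\qquad \rho_l=\frac{\|r_l\|^2}{n},\qquad Z_l(\xi)=\sqrt{N_l}\,\frac{\ip{\xi}{v_l}}{\|P_l\xi\|}.
\]
Step $l=0,1,\dots$ selects the column with the largest absolute \emph{score} $|Z_l(X_j)|$. If $\lambda_l$ is that largest value, then $\rho_{l+1}=\rho_l(1-\lambda_l^2/N_l)$. The symmetric set
\[
K_m=\{\xi:\ |Z_l(\xi)|<\lambda_l\ \text{for all }l<m\}
\]
consists of the vectors that would not have been selected in the first $m$ steps had they been offered. We use three elementary facts.

\begin{enumerate}
\item[(B1)] For $l\le m$ we have $\ip{r_l}{r_m}=n\rho_m$, so the increments of $(r_l)$ are orthogonal. For an independent $\xi\sim\gamma$, the sequence $\ip{\xi}{r_l}/\sqrt n$ is a Brownian motion observed at the times $\rho_l$.

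\item[(B2)] If $P_mu=0$, then $\ip{u}{v_l}=0$ and $Z_l(\xi+u)=Z_l(\xi)$ for all $l\ge m$.

\item[(B3)] Rotating the $n$ observations of run $1$ preserves their law, the selected indices and all $\rho_l$. Given the indices and the $\rho_l$, the sequence $\ip{e_0}{v^1_l}$ therefore has the law of $\ip{\xi}{v_l^1}/\|\xi\|$, with $\xi$ an independent standard Gaussian vector on those $n$ coordinates.
\end{enumerate}

Let $W$ be a set of steps determined by the selected indices and the $\rho_l$ of run $1$, on which $\rho_l\ge c$ and $\rho_l$ varies by $o(1)$. By (B1) and (B3), with probability tending to one, one of $u=\pm e_0$ satisfies
\begin{equation}\label{eq:seed}
P^0_0u=0,\qquad \ip{u}{v^1_l}\ge n^{-2/3}\quad(l\in W).
\end{equation}
This is the initial discrepancy that the proofs amplify.

\subsection{Counting selected columns}
The first lemma equates numbers of selected columns with measures of the sets $K_l\setminus K_m$. It is a sequential form of a principle known from sampling lemmas and sample compression (G\"artner and Welzl, 2001; Campi and Garatti, 2023).

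\begin{lemma}\label{lm:count}
Consider a run in which $Y$ and some columns are fixed, and the other $q$ columns are i.i.d.\ from an absolutely continuous law $\mu$. Let $N_m\ge1$ and $x=\log^2n$.
\begin{enumerate}
\item[(i)] Given the indices and columns selected in the first $m$ steps, the unselected random columns are i.i.d.\ from $\mu(\cdot\mid K_m)$.
\item[(ii)] Let $M_l$ count the random columns selected at steps $l,\dots,m-1$, and let $\Lambda=\log\{\mu(K_l)/\mu(K_m)\}$. For $0<\theta\le1/2$, with probability at least $1-2e^{-x}$,
\[
(1-\theta)(q-M_0)\Lambda-x/\theta\le M_l\le(1+\theta)q\Lambda+x/\theta .
\]
\item[(iii)] Fix a Borel set $E$. With probability at least $1-3e^{-x}$, at least $q\mu(E\setminus K_m)/6-2x$ random columns lie in $E$ and are selected in the first $m$ steps.
\end{enumerate}
\end{lemma}

\begin{proof}
Up to a null set, a given feasible history occurs exactly when all the other random columns lie in its set $K_m$. This proves (i).

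Carry out step $l$ by lowering a level $y$ continuously until it meets the absolute score of an unselected column. The unexplored region is $U=K_l\cap\{|Z_l|<y\}$. Its measure changes continuously, because level sets of $Z_l$ are null when $N_l\ge2$. As in (i), the random columns not yet met are i.i.d.\ from $\mu(\cdot\mid U)$. So each is met at unit rate in the time scale $-\log\mu(U)$.

It follows that $M_l$ has a continuous compensator $A$ with $(q-M_0)\Lambda\le A\le q\Lambda$. The exponential supermartingale gives $\EE\exp\{\pm\theta M_l-(e^{\pm\theta}-1)A\}\le1$. Markov's inequality proves (ii).

For (iii), the number $q_E$ of random columns in $E$ is at least $q\mu(E)/2-x$ with probability at least $1-e^{-x}$. Condition on their indices and on all other columns. Apply (ii) to $\mu(\cdot\mid E)$ with $l=0$ and $\theta=1/2$. With $\omega=\mu(K_m^c\mid E)\le\min(1,\Lambda)$, this gives $M_0\ge(q_E-M_0)\omega/2-2x$. Hence $M_0\ge q_E\omega/3-4x/3$, as required.
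\end{proof}

The next lemma turns a set of disagreements into a direction that separates the residuals.

\begin{lemma}\label{lm:dir}
Let $k<p$ satisfy $N_k\ge1$ and $k\log(ep/k)=O(n)$. W.o.p.\ the following holds for both orderings, all $m,m'\le k$, all intervals $W\subset[0,m']$, and all $\kappa$ in a given list of at most $n$ positive numbers. Put
\[
E=\{\xi\in K^b_{m'}:\ \ip{\xi}{v^b_l}\ge\kappa\text{ for }l\in W\},\qquad M=(p-k)\,\gamma(E\setminus K^a_m).
\]
If $M\ge\log^3n$, there is a unit vector $u$ with $P^a_mu=0$ and $\ip{u}{v^b_l}\ge c\kappa\sqrt{M/n}$ for $l\in W$.
\end{lemma}

\begin{proof}
Condition on $Y$, the non-null columns and the first $m'$ steps of run $b$. This fixes $E$, and leaves at least $p-k$ columns i.i.d.\ from $\gamma(\cdot\mid K^b_{m'})$. By Lemma~\ref{lm:count}(iii), run $a$ selects in its first $m$ steps a set $J$ of at least $M/7$ null columns lying in $E$. A union bound covers the polynomially many choices of the parameters.

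By (P1) and a union bound, w.o.p.\ $\|X_J\|\le C\sqrt n$ for every set $J$ of at most $k$ null columns. The vector $\sum_{j\in J}X_j$ therefore has norm at most $C\sqrt{n|J|}$. It is annihilated by $P^a_m$, and its inner product with $v^b_l$ is at least $\kappa|J|$ for $l\in W$. Normalize it.
\end{proof}

\subsection{Points that are almost selected}
Suppose $N_l\ge cn$ for $l\le k$, and fix a unit vector $u$. Call $\xi$ \emph{regular} if, in both runs and for all $l\le k$,
\[
\bigl|\|P_l\xi\|^2/N_l-1\bigr|\le n^{-1/3},\qquad |\ip{\xi}{v_l}|\le\log n,\qquad|\ip{\xi}{P_lu}|\le\log n .
\]
The other points have $\gamma$-measure at most $e^{-c\log^2n}$. If $\zeta$ is within distance $\log n$ of a regular point and $0<\alpha\le1$, then
\begin{gather}
|Z_l(\zeta)-\ip{\zeta}{v_l}|\le n^{-1/4},\qquad \|\nabla Z_l(\zeta)\|\le\sqrt{N_l}/\|P_l\zeta\|\le2,\label{eq:lin}\\
Z_l(\zeta+\alpha u)\ge Z_l(\zeta)+\alpha\ip{u}{v_l}/2\qquad\text{whenever }\alpha\ip{u}{v_l}\ge n^{-0.9}.\label{eq:push}
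\end{gather}
For \eqref{eq:push}, note that the shift changes $\|P_l\zeta\|^2$ by $O(\log n)$. The change of denominator thus affects the score by $O(\log^2n/n)$.

\begin{lemma}\label{lm:slide}
Let $G(\zeta)=\max_{l\in W}\{Z^b_l(\zeta)-\lambda^b_l\}$ for some $W\subset[0,k)$. Let $F$ be a Borel set of regular points, $x$ a vector, $v$ a unit vector, and $A$ an interval on which $\|x+\alpha v\|\le\log n$. Suppose that for each $\xi\in F$ the function $\alpha\mapsto G(\xi+x+\alpha v)$ takes both a value $\ge0$ and a value $\le-\omega<0$ on $A$. Then there are $\alpha\in A$ and $F'\subset F$ such that
\[
\gamma(F')\ge\frac{\omega\,\gamma(F)}{2|A|},\qquad -\omega\le G(\xi+x+\alpha v)<0\quad(\xi\in F').
\]
\end{lemma}

\begin{proof}
By \eqref{eq:lin} each of these functions is $2$-Lipschitz. It therefore lies in $[-\omega,0)$ on a set of length at least $\omega/2$. Apply Fubini's theorem.
\end{proof}

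\section{Proofs for Section 3}

Assumption~\ref{as:high} is in force, so $L\asymp\log n$. We state three supporting lemmas, deduce the theorems, and then prove the lemmas.

\begin{lemma}\label{lm:support}
W.o.p.\ the first $s$ steps select $T$.
\end{lemma}

We may therefore start both runs from the model $T$, and we number the subsequent steps from $0$. Then $N_l=n-s-l$, $r_l=P_l\varepsilon$, and the results of Section S.1 apply unchanged. Put $t_l=lL/n$ and $z=\sqrt{2L}$. Let $\psi_l$ be the vector of fitted coefficients of the null features after $l$ steps.

\begin{lemma}\label{lm:single}
W.o.p.\ the following hold uniformly in the indices.
\begin{enumerate}
\item[(a)] $d\,\gamma(K_l\setminus K_m)=(1+o(1))(m-l)$ if $m-l\ge L^4$ and $N_m\ge1$.
\item[(b)] $\lambda_l^2/2\ge\log(d/N_l)-C\log L$ if $N_l\ge L^4$. In particular $\lambda_l\ge z-C(\log L)/z$ for these $l$.
\item[(c)] $\rho_l=\exp\{-2t_l+O((1+t_l)L^{-2/3})\}$ for $l\le w_0:=\lfloor N_0L^{-2/3}\rfloor$.
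\item[(d)] $\|\psi_m-\psi_l\|^2=e^{-2t_l}-e^{-2t_m}+o(1)$ for $l\le m\le N_0$.
\item[(e)] $\|(\psi_l)_J\|\le C\sqrt{|J|L/n}+o(1)$ for all $l$ and $J$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lm:sep}
Fix $\tau\ge1$ and let $k=\lceil\tau n/L\rceil$. In their first $k$ steps, the two runs select only $o_P(n/L)$ common columns.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:one}}
Write $\Delta=\hat\beta_k-\beta$, and let $S$ be the set of selected null features. Restrict all vectors to the observations of the run. Then $\Delta_T=X_T^+(\varepsilon-X_S(\psi_{k-s})_S)$.

Given $X_T$, the components of $\varepsilon$ and of the null columns in the span of $X_T$ are independent of their projections by $P_0$. Those projections determine $S$ and $\psi_{k-s}$. So $\Delta_T$ is conditionally centered Gaussian with covariance $(1+\|\psi_{k-s}\|^2)(X_T^\top X_T)^{-1}$, and $\|\Delta_T\|=o(1)$ w.o.p. Since $sL/n\to0$, Lemma~\ref{lm:single}(d) shows that (i) holds w.o.p. Part (iii) is Lemma~\ref{lm:sep}.

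Let $\Delta^0,\Delta^1$ be the errors of the two runs. Fix $\tau$ and let $l=\min(k-s,\lceil\tau n/L\rceil)$. Only common columns contribute to $\ip{\psi^0_l}{\psi^1_l}$. By Lemmas~\ref{lm:sep} and~\ref{lm:single}(e), this inner product is $o_P(1)$. By Lemma~\ref{lm:single}(d), $\|\psi_{k-s}-\psi_l\|\le e^{-\tau}+o(1)$. As $\tau$ is arbitrary, $\ip{\Delta^0}{\Delta^1}\to0$ in probability.

Put $\bar\Delta=\Delta\,1(\|\Delta\|\le2)$, which equals $\Delta$ w.o.p. Let $H$ be the conditional expectation of $\bar\Delta\bar\Delta^\top$ given observations $2,\dots,n$. The two runs are conditionally i.i.d.\ given these observations. Hence
\begin{equation}\label{eq:orth}
\EE\ip{\bar\Delta}{g}^2=\EE\,g^\top Hg\le(\EE\|H\|_F^2)^{1/2}=\bigl(\EE\ip{\bar\Delta^0}{\bar\Delta^1}^2\bigr)^{1/2}\to0 .
\end{equation}
The bound does not involve $g$, and it holds along every sequence $k$. This proves (ii). \qed

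\subsection{Proof of Theorem \ref{thm:bag}}
Condition on the subsamples and model sizes. Each subsample satisfies Assumption~\ref{as:high} with a smaller $\eta$, and $\log(d/|I_\nu|)=L+O(1)$. Theorem~\ref{thm:one}(i) holds w.o.p., and hence for all members at once. This gives the diagonal terms in
\[
R(\hat\beta^B)=B^{-2}\sum_{\nu,\nu'}\ip{\Delta^{(\nu)}}{\Delta^{(\nu')}},
\]
and lets us replace each $\Delta^{(\nu)}$ by $\bar\Delta^{(\nu)}$.

Of two distinct subsamples, one contains an observation that the other omits. By \eqref{eq:orth}, $\EE|\ip{\bar\Delta^{(\nu)}}{\bar\Delta^{(\nu')}}|\to0$ uniformly over $\nu\ne\nu'$. The off-diagonal terms therefore contribute $o_P(1)$. \qed

\subsection{Supporting lemmas}

\subsubsection{Proof of Lemma \ref{lm:support}}
Consider the run in which only the columns in $T$ are available. W.o.p.\ the squared singular values of $X_T$ lie in $[n/2,2n]$, we have $\|\varepsilon\|^2\le2n$, and all least squares coefficients on $T$ exceed $\beta_{\min}/2$ in modulus.

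Suppose $j$ variables of $T$ remain, and entering all of them would lower the residual sum of squares by $D$. Then $D\ge jn\beta_{\min}^2/8$, and the current residual sum of squares is at most $D+2n$. The squared inner products of these $j$ columns with the residual sum to at least $nD/2$. So the best of them lowers the residual sum of squares by at least $D/(4j)$. Its squared score is at least $c\min(n/j,\,n\beta_{\min}^2)\gg\log n$.

The null columns are independent of this restricted run, so w.o.p.\ all their squared scores along it are $O(\log n)$. The unrestricted run therefore makes the same choices. \qed

\subsubsection{Proof of Lemma \ref{lm:single}}
Project all vectors by $P_0$. We then have a regression of pure noise on $p$ standard Gaussian columns in dimension $N_0$, with coefficient vectors $\psi_l$. Lemma~\ref{lm:count}(ii) with $\theta=L^{-1/2}$ gives (a). It also gives $\gamma(K_m)\ge1-Cn/d$ whenever $N_m\ge1$.

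\paragraph{Thresholds}
Let $N_l\ge L^4$. By (P2), $\|P_l\xi\|\le(1+1/L)\sqrt{N_l}$ outside a set of measure $e^{-cL^2}$. Therefore
\[
\bar\Phi((1+1/L)\lambda_l)\le\gamma(K_{l+1}^c)+e^{-cL^2}\le Cn/d,
\]
and so $\lambda_l^2/2\ge L-C\log L$. This proves (b) when $N_l\ge N_0/3$.

Otherwise let $i=l-N_l$. The bound just proved gives $\varrho:=\ip{v_i}{v_l}\le e^{-cL}$. The unit vector $e=(v_l-\varrho v_i)/\sqrt{1-\varrho^2}$ satisfies $P_je=e$ and $\ip{e}{v_j}=0$ for $j\le i$. So the indicator of $K_i$ is even in the coordinate $\ip{\xi}{e}$ and nondecreasing in its modulus. For at least one sign of this coordinate, $|\ip{\xi}{v_l}|\ge\sqrt{1-\varrho^2}\,|\ip{\xi}{e}|$. Consequently
\[
\gamma(K_i)\,\bar\Phi((1+2/L)\lambda_l)\le\gamma(K_i\setminus K_{l+1})+e^{-cL^2}\le CN_l/d .
\]
This completes (b).

\paragraph{One block of steps}
We show that a greedy block fits almost as well as the best subset of its size, and that such subsets are too rare to include an ill-conditioned one.

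Condition on the first $l$ steps, with selected set $S$, $N=N_l\ge2L^4$ and $\gamma(K_l)\ge1/2$. Let $NL^{-2}\le w\le NL^{-2/3}$ and $Q=NL^{-1/4}$. For a set $J$ of $w$ unselected columns, put $U=P_lX_J$ and $\Gamma=X_S^+X_J$. Let $\rho_J$ be the factor by which entering $J$ multiplies the residual sum of squares. Call $J$ \emph{good} if the singular values of $U$ are within $3\sqrt Q$ of $\sqrt N$ and
\[
\|\Gamma\|\le\|X_S^+\|_F+3\sqrt Q\,\|X_S^+\| .
\]

By Lemma~\ref{lm:count}(i), the law of $X_J$ is at most $2^w$ times the Gaussian law. Under the Gaussian law, $\rho_J$ is $\mathrm{Beta}((N-w)/2,w/2)$. It depends only on the span of $U$, so it is independent of $(U^\top U,\Gamma)$. By (P1), $J$ fails to be good with Gaussian probability at most $3e^{-2Q}$. By (P2), the expected number of sets $J$ with $\rho_J\le\rho$ is at most
\begin{equation}\label{eq:first}
(2ed/w)^w(eN/w)^{w/2}\rho^{(N-w)/2}\le e^{w\log(d/N)+Cw\log L}\rho^{(N-w)/2}.
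\end{equation}

By (b), the next $w$ selected columns have $\rho_J\le\exp\{-2w(\log(d/N)-C\log L)/N\}$. The expected number of sets that satisfy this inequality and are not good is at most
\[
3\exp\{Cw\log L+Cw^2L/N-2Q\}\le e^{-Q}.
\]
So w.o.p.\ the selected block is good.

For $l=0$, \eqref{eq:first} also shows that w.o.p.\ every $J$ has $\rho_J\ge\exp\{-2w(L+C\log L)/(N-w)\}$. Since $\rho_0=1+O(1/L)$, this proves (c) for $N_0L^{-2}\le l\le w_0$. Monotonicity gives (c) for smaller $l$.

\paragraph{The first block}
Since this block is good, $X_S^\top X_S/n=I+o(1)$ in spectral norm up to step $w_0$. For $l\le m\le w_0$ it follows that
\[
\|\psi_m-\psi_l\|^2=(1+o(1))(\rho_l-\rho_m).
\]
It also follows that, on its support $S$, the vector $\psi_l$ is within $o(1)$ of $X_S^\top r_0/n$. Moreover, $\max_j|\ip{X_j}{r_0}|\le C\sqrt{nL}$ w.o.p. This proves (d) and (e) up to step $w_0$. As $t_{w_0}\to\infty$, it remains to show that $\|\psi_m-\psi_{w_0}\|=o(1)$ for all $m\ge w_0$.

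\paragraph{The later blocks}
Let $l_0=0$, and let $l_{i+1}=l_i+\lfloor N_{l_i}L^{-2/3}\rfloor$ as long as $N_{l_i}\ge2L^4$. For the set $S$ selected after $l$ steps, put
\[
\Psi_l=1+\|X_S^+\|_F^2,\qquad\Omega_l=\Psi_l+N_l\|X_S^+\|^2.
\]
Block inversion gives
\begin{equation}\label{eq:block}
(X_{S\cup J}^\top X_{S\cup J})^{-1}=\begin{pmatrix}(X_S^\top X_S)^{-1}&0\\0&0\end{pmatrix}+\begin{pmatrix}-\Gamma\\ I\end{pmatrix}(U^\top U)^{-1}\begin{pmatrix}-\Gamma\\ I\end{pmatrix}^{\!\top}.
\end{equation}
For a good block, the last term has rank at most $N$ and norm at most $C\Omega_l/N$. So each block multiplies $\Omega$ by at most $C$. By (b), it multiplies $\rho$ by at most $e^{-L^{1/3}}$. Hence, for $l_i\le m\le l_{i+1}$,
\[
\|\psi_m-\psi_{l_i}\|^2\le\frac{\Omega_{l_{i+1}}}{N_{l_{i+1}}}\|r_{l_i}\|^2\le Ce^{-iL^{1/3}/2}.
\]
The square roots of these bounds sum to $o(1)$ over $i\ge1$. There are at least $cL^{5/3}$ blocks. At the end $l_*$ of the last one we therefore have $\Psi_{l_*}\|r_{l_*}\|^2\le e^{-cL^2}$.

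\paragraph{The last steps}
Fewer than $2L^4$ steps remain. By Lemma~\ref{lm:count}(i), (P1) and (P2), w.o.p.\ every unselected column satisfies, at each of these steps,
\[
\|X_S^+X_j\|^2\le CL\Psi_l,\qquad\|P_lX_j\|^2\ge cN_le^{-CL/N_l}.
\]
Taking traces in \eqref{eq:block} with $|J|=1$ gives $\Psi_{l+1}\le e^{CL/N_l}\Psi_l$. So $\Psi$ grows by a total factor of at most $e^{CL\log L}$. Thus $\|\psi_m-\psi_{l_*}\|^2\le\Psi_m\|r_{l_*}\|^2=o(1)$ for $m\ge l_*$. \qed

\subsubsection{Proof of Lemma \ref{lm:sep}}
Constants may depend on $\tau$. Put
\[
h=L^{-1/10},\qquad w=\lceil hn/L\rceil,\qquad \kappa=e^{-\tau}z/4,\qquad \pi=n/(Ld)=e^{-L}/L .
\]
We work on the events of Lemmas~\ref{lm:dir} and~\ref{lm:single}. In Steps 1 and 2 the data are fixed, and only the test vector $\xi$ varies.

\paragraph{Step 1: Typical vectors}
Let $V$ be the set of all $v^0_l$ and $v^1_l$ with $l\le k$, and call $t_l$ the time of $v_l$. By Lemma~\ref{lm:single}(c),
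\[
\ip{\varepsilon/\|\varepsilon\|}{v_l}=\|r_l\|/\|\varepsilon\|=e^{-t_l}+O(L^{-2/3}).
\]
Call $v,v'\in V$ \emph{far} if $\|v-v'\|\ge L^{-1/7}$, and call $v$ \emph{early} if its time is at most $\sqrt h$. The display has three consequences.
\begin{itemize}
\item Vectors whose times differ by at least $h$ are far.
\item Always $\|v+v'\|\ge c$, so far vectors satisfy $|\ip{v}{v'}|\le1-L^{-2/7}/2$.
\item If $v$ is early, then $\ip{v}{v'}\ge e^{-\tau}-o(1)$ for all $v'\in V$.
\end{itemize}
Call $\xi$ \emph{typical} if the following hold.
\begin{enumerate}
\item[(T1)] No far pair has both $|\ip{\xi}{v}|\ge z-2$ and $|\ip{\xi}{v'}|\ge z-2$.
\item[(T2)] If $\ip{\xi}{v}\ge z-2$ for some early $v$, then $\ip{\xi}{v'}\ge2\kappa$ for all $v'\in V$.
\item[(T3)] $\ip{\xi}{v}\le z+6(\log L)/z$ for all $v\in V$.
\end{enumerate}

We claim that the other vectors have measure $O(\pi/L)$. Split each run into $O(L^4)$ pieces on which $\log\rho_l$ varies by at most $L^{-4}$, and choose one representative in each piece. Every $v\in V$ is within $L^{-2}$ of its representative $\bar v$. By (B1) and the reflection principle, $\max_v|\ip{\xi}{v-\bar v}|\le1/L$ outside a set of measure $e^{-cL^2}$. So it suffices to take a union bound over representatives, allowing a slack of $1/L$.

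For one pair, failure of (T1) forces $|\ip{\xi}{\bar v\pm\bar v'}|\ge2(z-3)$ for one of the signs. This has measure at most
\[
4\exp\{-(z-3)^2/(2-cL^{-2/7})\}\le e^{-L-cL^{5/7}}.
\]
Failure of (T2) forces $\ip{\xi}{\bar v}\ge z-3$. It also forces the inner product of $\xi$ with the component of $\bar v'$ orthogonal to $\bar v$ to be below $-cz$. By independence this has measure at most $e^{-L-cL}$. Failure of (T3) at one representative has measure $O(e^{-L}L^{-6})$. The claim follows.

\paragraph{Step 2: Amplification}
Suppose $t_{m+3w}\le\sqrt h$ and $\delta\ge n^{-2/3}$. Suppose that for some ordering there is a unit vector $u$ with
\begin{equation}\label{eq:hyp}
P^a_mu=0,\qquad\ip{u}{v^b_l}\ge\delta\quad\text{for }l\in W:=[m,m+3w).
\end{equation}
We show that for some ordering $(a',b')$ there is a unit vector $u'$ with
\begin{equation}\label{eq:concl}
P^{a'}_{m+3w}u'=0,\qquad\ip{u'}{v^{b'}_l}\ge c\sqrt{h\delta/\log L}\quad\text{for all }l\le k.
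\end{equation}

Let $F$ be the set of typical, regular $\xi$ such that $|\ip{\xi}{u}|\le2z$ and $Z^b_l(\xi)\ge\lambda^b_l$ for some $l\in[m+w,m+2w)$. By Lemma~\ref{lm:single}(a) and symmetry, the last condition holds on a set of measure at least $ch\pi$. The other conditions remove $O(\pi/L)$. So $\gamma(F)\ge ch\pi$.

By Lemma~\ref{lm:single}(b), \eqref{eq:lin}, (T1) and (T2), every $\xi\in F$ satisfies, in both runs,
\begin{equation}\label{eq:slack}
\ip{\xi}{v_l}\ge2\kappa\quad(l\le k),\qquad \ip{\xi}{v_l}<z-2\quad(l\le k,\ l\notin W).
\end{equation}

Let $G$ be as in Lemma~\ref{lm:slide}, and let $v=v^b_m$. By (T3), we have $0\le G\le\ell:=C(\log L)/z$ on $F$. Since $\ip{v}{v^b_l}=1-o(1)$ on $W$, we also have $G(\xi-3\ell v)\le-\ell$ for $\xi\in F$. Apply Lemma~\ref{lm:slide} with $x=0$, $A=[-3\ell,0]$ and $\omega=\delta/(2z)$. It gives $\alpha\in A$ and $F'\subset F$ with
\[
\gamma(F')\ge ch\pi\delta/\log L.
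\]

For $\xi\in F'$ put $\zeta=\xi+\alpha v$ and $\zeta'=\zeta+u/z$. Both are within $o(1)$ of $\xi$. By \eqref{eq:slack}, both have inner product at least $\kappa$ with every vector in $V$. Both also satisfy the constraints defining $K^a_k$ and $K^b_k$ at all steps outside $W$. We have $\zeta\in K^b_k$ because $G(\zeta)<0$. By \eqref{eq:push}, $G(\zeta')\ge0$, so $\zeta'\notin K^b_{m+3w}$.

By (B2), run $a$ gives $\zeta$ and $\zeta'$ the same scores on $W$. Therefore
\[
\text{either}\quad\zeta\in K^b_k\setminus K^a_{m+3w}\qquad\text{or}\qquad\zeta'\in K^a_k\setminus K^b_{m+3w}.
\]
One of the alternatives holds on at least half of $F'$ by measure.

The Gaussian density at $\zeta$ is at least that at $\xi$, since $\alpha\le0$ and $\ip{\xi}{v}\ge|\alpha|$. The density at $\zeta'$ is at least $e^{-3}$ times that at $\zeta$, since $|\ip{\xi}{u}|\le2z$. So the corresponding translated set has measure at least $ch\pi\delta/\log L$. Lemma~\ref{lm:dir}, with the interval $[0,k]$ and $M\ge ch\delta n/(L\log L)\ge\log^3n$, gives \eqref{eq:concl}.

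\paragraph{Step 3: Iteration}
By \eqref{eq:seed}, with probability tending to one \eqref{eq:hyp} holds for $m=0$ and $\delta=n^{-2/3}$. Each use of Step 2 replaces $\delta$ by $\sqrt{\delta_*\delta}$, where $\delta_*=c^2h/\log L$. Use it $i_*=\lceil\log_2\log n\rceil$ times, which is allowed because $i_*h=o(\sqrt h)$. The final value of $\delta$ is at least $\delta_*/e\ge L^{-1/7}$.

Let $m=3i_*w=o(k)$. By \eqref{eq:concl} and (B2), for some ordering the vectors $v^a_l$ and $v^b_{l'}$ are far whenever $m\le l\le k$ and $l'\le k$. Every regular point of $(K^a_m\setminus K^a_k)\setminus K^b_k$ then violates (T1). By Lemma~\ref{lm:single}(a) and Step 1,
\[
\gamma\bigl(K^b_k\cap(K^a_m\setminus K^a_k)\bigr)\ge(1-o(1))k/d .
\]

Finally, for each ordering, condition on the first $k$ steps of run $b$. Apply Lemma~\ref{lm:count}(ii) to run $a$ with $\mu=\gamma(\cdot\mid K^b_k)$ and $\theta=L^{-1/2}$. For the ordering found above, it shows that run $a$ selects at least $(1-o(1))k$ columns that run $b$ does not. \qed

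\section{Proofs for Section 4}

Assumption~\ref{as:prop} is in force and $k$ is proportional for $n$. Constants depend only on $\eta$.

We measure time by null selections. The \emph{clock} $t^a(l)$ is the number of null columns among the first $l$ selections of run $a$, divided by $n$. Let $m^a(t)=\min\{l:t^a(l)\ge t\}$. Put $i_*=\lceil\log_2\log n\rceil$ and $h_i=h_1/i^2$ for $1\le i\le i_*$, where $h_1$ is a sufficiently small constant. Every fixed power of $1/h_i$ is $o(\log n)$.

\begin{lemma}\label{lm:geom}
With probability tending to one, the following hold for both runs.
\begin{enumerate}
\item[(a)] $\|Y\|+\|X\Sigma^{-1/2}\|\le C\sqrt n$, and $c\le\rho_l\le C$ for $l\le k$.
\item[(b)] $\lambda_l\ge c_0$ and $\rho_l-\rho_{l+1}\ge c/n$ for $l<k$. Moreover, $\sum_{l<k}\lambda_l^2\le Cn$.
\item[(c)] The clock at step $k$ is at least $c_1$.
\item[(d)] Suppose $l,l'\le k$ and $|t^a(l)-t^b(l')|\ge h_i$. Then the component of $v^a_l$ orthogonal to $v^b_{l'}$ has norm at least $h_i^2$.
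\end{enumerate}
Here $c_0,c_1>0$ do not depend on $h_1$.
\end{lemma}

An \emph{$h$-window of run $b$ after time $t$} is a set
\[
W=\{l\le k:|\rho^b_l-\rho^b_{l^*}|<h^{18}\}
\]
whose \emph{center} $l^*$ satisfies $t+h\le t^b(l^*)\le t+2h$ and $\lambda^b_{l^*}\le1/h$.

Let $h=h_i$ and $t+3h\le c_1$. By Lemma~\ref{lm:geom}(b), a window is an interval of at most $Ch^{18}n$ steps, so its clock values lie in $(t,t+3h)$. At least $hn-1$ steps have clock in $[t+h,t+2h]$, and at most $Ch^2n$ steps have $\lambda_l>1/h$. So there are at least $ch^{-17}$ pairwise disjoint $h$-windows after $t$.

Write $\mathcal H(t,h,\delta)$ for the following statement: for some ordering there are an $h$-window $W$ of run $b$ after $t$ and a unit vector $u$ such that
\[
P^a_{m^a(t)}u=0,\qquad\ip{u}{v^b_l}\ge\delta\quad(l\in W).
\]

\begin{lemma}\label{lm:amp}
Suppose the events of Lemmas~\ref{lm:dir} and~\ref{lm:geom} hold, the former with the list $\{h_i^4\}$. Let $h=h_i$, $t+30h\le c_1$ and $\delta\ge n^{-2/3}$, and put $\delta'=\sqrt\delta\exp(-h^{-21})$. For large $n$, the statement $\mathcal H(t,h,\delta)$ implies the following.
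\begin{enumerate}
\item[(i)] If $i\ge2$, then $\mathcal H(t',h_{i-1},\delta')$ holds for some $t'\le t+15h$.
\item[(ii)] $\|r^0_k-r^1_k\|\ge c\delta'\sqrt n$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem \ref{thm:prop}}
Apply \eqref{eq:seed} to the first $h_{i_*}$-window of run $1$ after time $0$. With probability tending to one, this gives $\mathcal H(0,h_{i_*},n^{-2/3})$. Apply Lemma~\ref{lm:amp}(i) for $i=i_*,\dots,2$, and then Lemma~\ref{lm:amp}(ii) for $i=1$. The time $t$ stays below $15\sum_ih_i\le25h_1$, so $55h_1\le c_1$ suffices. The value of $\delta$ stays at least $n^{-2/3}$. At the end,
\[
\log(1/\delta')\le2^{-i_*}\log n+\sum_{i\ge1}2^{1-i}(i^2/h_1)^{21}\le C .
\]
Thus $\|r^0_k-r^1_k\|\ge c\sqrt n$.

By (B3) and symmetry, coordinates $0$ and $1$ of this difference are $o_P(\sqrt n)$. Its other coordinates are those of $X(\hat\beta^1_k-\hat\beta^0_k)$. Lemma~\ref{lm:geom}(a) now gives $\|\hat\beta^0_k-\hat\beta^1_k\|_\Sigma\ge2c_2$ with probability tending to one, for some $c_2>0$.

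The two fits are conditionally i.i.d.\ given $g$ and observations $2,\dots,n$. By Jensen's inequality and the triangle inequality,
\[
\PP(\|\hat\beta_k-g\|_\Sigma<c_2)^2\le\PP(\|\hat\beta^0_k-\hat\beta^1_k\|_\Sigma<2c_2)\to0 .
\]
The bound does not involve $g$, and it holds along every sequence $k$. \qed

\subsection{Proof of Corollary \ref{cor:prop}}
For $\nu\ne\nu'$, apply Theorem~\ref{thm:prop}, with a smaller $\eta$, to a subsample that contains an observation omitted by the other. It gives $\|\hat\beta^{(\nu)}-\hat\beta^{(\nu')}\|_\Sigma^2\ge c$ with probability tending to one, uniformly over pairs. By Markov's inequality, with probability tending to one this holds for at least half of the pairs. Now use \eqref{eq:div}. \qed

\subsection{Supporting lemmas}

\subsubsection{Proof of Lemma \ref{lm:geom}}
The upper bounds in (a) follow from (P1). For a fixed model of size $k$, the residual sum of squares stochastically dominates $\chi^2_{n-k}$. By (P2) and a union bound over at most $2^d$ models, $\rho_k\ge c$.

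Lemma~\ref{lm:count}(ii) and $p-k\ge\eta^2n$ give $\gamma(K_k)\ge c$. Under $\gamma$ the score $Z_l$ has a bounded density, and $K_k\subset\{|Z_l|<\lambda_l\}$. Hence $\lambda_l\ge c_0$. The rest of (b) follows from $\rho_l-\rho_{l+1}=\rho_l\lambda_l^2/N_l\asymp\lambda_l^2/n$.

Since $k\ge\eta n$, part (b) shows that some $\lambda_l$ is at most $C$. So $\gamma(K_k)\le1-c$, and Lemma~\ref{lm:count}(ii) gives (c).

The norm in (d) is symmetric in the two vectors, so assume $t^b(l')\ge t^a(l)+h$ with $h=h_i$. Then at least $hn$ null columns are orthogonal to $v^b_{l'}$ and are unselected by run $a$ after $l$ steps.

By Lemma~\ref{lm:count}(i), each unselected null column satisfies $|\ip{X_j}{v^a_l}|\le y$ with conditional probability at most $Cy$, independently of the others. Take $y=ch$ with $c$ small. By a binomial tail bound and a union bound over $l$ and $i$, at most $hn/2$ columns do so. By (a),
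\[
Cn\|v^a_l\pm v^b_{l'}\|^2\ge\sum_{j\text{ null}}\ip{X_j}{v^a_l\pm v^b_{l'}}^2\ge ch^3n .
\]
Hence $1-\ip{v^a_l}{v^b_{l'}}^2\ge ch^3\ge h^4$. \qed

\subsubsection{Proof of Lemma \ref{lm:amp}}
We prove (i) first. Put $h'=h_{i-1}\in[h,4h]$, $t_1=t+3h$ and $t_2=t_1+3h'\le t+15h$. Let $l^*$ be the center of $W$, and let $v=v^b_{l^*}$. Define
\[
g_b(x)=\max_{l\in W}\{\ip{x}{v^b_l}-\lambda^b_l\},\qquad g_a(x)=\max_{l<m^a(t)}\{|\ip{x}{v^a_l}|-\lambda^a_l\},
\]
where an empty maximum is $-\infty$. We construct a point at which run $b$ is undecided, but only during $W$. We then perturb that point.

\paragraph{Step 1: A point on the boundary}
Let $\phi(\rho)=(1-|\rho-\rho^b_{l^*}|/h^{18})_+$. In the next formula all quantities belong to run $b$, and we set $r_{k+1}=0$ and $\rho_{k+1}=0$:
\[
e=\sum_{l\le k}\frac{\phi(\rho_l)-\phi(\rho_{l+1})}{\rho_l-\rho_{l+1}}\cdot\frac{r_l-r_{l+1}}{\sqrt n}.
\]
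By (B1), $\ip{e}{v^b_l}=\phi(\rho_l)/\sqrt{\rho_l}$ and $\|e\|^2\le\int(\phi')^2=2h^{-18}$. Thus $\ip{e}{v^b_l}$ is nonnegative, vanishes outside $W$, and is at least $c$ at $l^*$.

Let $y_0=c_0Y/(2\|Y\|)$. Then $c\le\ip{y_0}{v^b_l}\le c_0/2$ for all $l\le k$, so $g_b(y_0)<0$. Since $\lambda^b_{l^*}\le1/h$, there is $\alpha_0\in(0,C/h]$ such that $x_0=y_0+\alpha_0e$ satisfies
\[
g_b(x_0)=0,\qquad\|x_0\|^2\le Ch^{-20}.
\]

\paragraph{Step 2: The next windows}
Let $W^b$ be any $h'$-window of run $b$ after $t_2$. Run $a$ has at least $ch^{-17}$ disjoint $h'$-windows after $t_1$. By (B1), the residual increments within different windows span orthogonal subspaces. So for one of these windows, $W^a$, the projection of $x_0$ on that subspace has squared norm at most $Ch^{-3}$. If $l^\circ$ is the center of $W^a$, then
\begin{equation}\label{eq:osc}
|\ip{x_0}{r^a_l-r^a_{l^\circ}}|\le Ch^{15/2}\sqrt n,\qquad\|r^a_l-r^a_{l^\circ}\|\le Ch^9\sqrt n\qquad(l\in W^a).
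\end{equation}

\paragraph{Step 3: Two moves along the boundary}
Let $f_1$ be the unit vector along the component of $v^a_{l^\circ}$ orthogonal to $v$. Lemma~\ref{lm:geom}(d) gives $\ip{f_1}{v^a_{l^\circ}}\ge h^2$. So one of the points $x_1=x_0\pm hf_1$ satisfies $|\ip{x_1}{v^a_{l^\circ}}|\ge h^3$.

If $g_a(x_1)\le-h^7$, put $x=x_1$. Otherwise take the signed vector $\pm v^a_l$ that attains $g_a(x_1)$. Let $f_2$ be the unit vector along its component orthogonal to $v$, and put $x=x_1+h^4f_2$. Here $t^a(l)<t$, so Lemma~\ref{lm:geom}(d) applies and gives $g_a(x)\ge h^6-h^7\ge h^7$.

In both cases $x-x_0$ is orthogonal to $v$ and has norm at most $2h$. Also $\|v^b_l-v\|\le Ch^9$ on $W$. Together with \eqref{eq:osc}, and for $h_1$ small, this gives four properties.
\begin{enumerate}
\item[(X1)] $|g_b(x)|\le h^9$.
\item[(X2)] $\ip{x}{v^b_l}\ge c$ for all $l\le k$, and $\ip{x}{v^b_l}\le3c_0/4$ for $l\notin W$.
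\item[(X3)] $|g_a(x)|\ge h^7$.
\item[(X4)] On $W^a$, the numbers $\ip{x}{v^a_l}$ have a common sign and modulus at least $2h^4$.
\end{enumerate}

\paragraph{Step 4: Perturbation}
Let $F$ be the set of regular $\xi$ whose inner products with $u$, with $x/\|x\|$, and with all $v^0_l,v^1_l$ for $l\le k$ are at most $h^9$ in modulus. By (B1), (P3) and (P4), $\gamma(F)\ge\exp(-Ch^{-18})$. Discarding irregular points costs nothing here, because $h^{-18}=o(\log n)$.

By (X1) and \eqref{eq:lin}, Lemma~\ref{lm:slide} applies with $A=[-4h^9,4h^9]$ and $\omega=h^9\delta/2$. It gives $\alpha\in A$ and $F'\subset F$ with $\gamma(F')\ge\delta\gamma(F)/32$.

For $\xi\in F'$ put $\zeta=\xi+x+\alpha v$ and $\zeta'=\zeta+h^9u$. In both runs, the scores of $\zeta$ and $\zeta'$ and their inner products with $v_l$ are within $7h^9$ of $\ip{x}{v_l}$. By (X2) and $G(\zeta)<0$, we have $\zeta\in K^b_k$. By \eqref{eq:push}, $G(\zeta')\ge0$, so $\zeta'\notin K^b_{m^b(t_1)}$.

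Now consider run $a$. By (X3), either both points lie in $K^a_{m^a(t)}$ or neither does. By (B2), their later scores in run $a$ are equal. Therefore
\[
\text{either}\quad\zeta\in K^b_k\setminus K^a_{m^a(t_2)}\qquad\text{or}\qquad\zeta'\in K^a_{m^a(t_2)}\setminus K^b_{m^b(t_1)} .
\]
One alternative holds on at least half of $F'$ by measure. On $F$, both translations multiply the Gaussian density by at least $\exp(-Ch^{-20})$. So the corresponding translated set has measure at least $\delta\exp(-Ch^{-20})\ge n^{-3/4}$.

In the first case, $\ip{\zeta}{v^b_l}\ge h^4$ on $W^b$ by (X2). Lemma~\ref{lm:dir} gives $\mathcal H(t_2,h',\delta')$. In the second case, (X4) gives $\ip{\zeta'}{v^a_l}\ge h^4$ on $W^a$, after reflecting the set through the origin if necessary. Lemma~\ref{lm:dir} with the runs exchanged gives $\mathcal H(t_1,h',\delta')$. This proves (i).

\paragraph{Step 5: The final residuals}
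For (ii), repeat the argument with $W^a=W^b=\{k\}$ and $l^\circ=k$, and with $k$ in place of $m^a(t_2)$. Step 2 is then unnecessary. Lemma~\ref{lm:geom}(d) still applies to $l^\circ$, because $t^a(k)\ge c_1\ge t+30h$. We obtain a unit vector that is orthogonal to one of $v^0_k,v^1_k$ and has inner product at least $\delta'$ with the other. Since $\rho_k\ge c$, part (ii) follows. \qed

\section{Preliminary lemmas}\label{sec:prelim}

\begin{enumerate}
\item[(P1)] Let $U$ be an $N\times w$ standard Gaussian matrix and let $y>0$. If $w\le N$, all its singular values lie within $\sqrt w+y$ of $\sqrt N$ with probability at least $1-2e^{-y^2/2}$. For any $w$ and any fixed matrix $A$, we have $\|AU\|\le\|A\|_F+(\sqrt w+y)\|A\|$ with probability at least $1-e^{-y^2/2}$. These are Gordon's inequalities combined with Gaussian concentration; see Davidson and Szarek (2001).

\item[(P2)] For $0<y\le1$, Chernoff's method gives
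\[
\PP(|\chi^2_N/N-1|\ge y)\le2e^{-Ny^2/8},\qquad\PP(\chi^2_N\le yN)\le(ey)^{N/2},
\]
\[
\PP(\mathrm{Beta}(a,b)\le y)\le y^a\{e(a+b)/b\}^b .
\]
For the last bound, write the Beta variable as $U/(U+V)$ with independent Gamma variables. Then apply Markov's inequality to $\exp\{t(yV-(1-y)U)\}$ with $t=a/((a+b)y)$.

\item[(P3)] A standard Brownian motion stays in $[-y,y]$ during $[0,1]$ with probability at least $e^{-C/y^2}$, for $0<y\le1$.

\item[(P4)] If $E_1,E_2$ are closed, convex and symmetric about the origin, then $\gamma(E_1\cap E_2)\ge\gamma(E_1)\gamma(E_2)$ (Royen, 2014).
\end{enumerate}

\end{document}
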